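\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\dH}{d_{\mathbb H}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bx}{\bm x}
\newcommand{\ba}{\bm a}
\newcommand{\bn}{\bm n}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Hyperbolic Weighted Regression without Mixing Conditions:\\
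Normality and Honest Intervals for Isometry-Covariant Shock Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from dependent data usually requires the dependence to fade at a
prescribed rate. We show that on hyperbolic space of dimension at least two no
such rate is needed, provided the data are generated from independent shocks
by a rule that commutes with isometries. For every nonconstant
square-integrable field of this kind, averages over growing balls with the
usual compactly supported kernels are asymptotically normal. No mixing,
localization, or variance-growth condition is imposed. For a ball of volume
\(N\), the order of the error lies between \(N^{-1/2}\) and
\(N^{-1/2}\log N\), and the angular harmonics of the average are
asymptotically independent copies of it. For Lorentz hyperbolic weighted
regression with a growing bandwidth, a sufficiently smooth kernel, and
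negligible coefficient variation within the neighbourhood, this gives
asymptotically exact Student intervals. The coordinates may be estimated, with
errors that are large and correlated with the regression errors, as long as
they are also generated covariantly. Slightly widened intervals are
asymptotically valid uniformly over all such mechanisms that obey fixed moment
and design bounds. In Euclidean space no shrinking interval has this property.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Units that are close in a representation seldom have independent errors.
Economies with similar trade profiles face common shocks, and neighbouring
branches of a hierarchy share unrecorded causes. The similarity that justifies
pooling observations therefore also undermines the standard error of the
pooled estimate.

Lorentz hyperbolic weighted regression (LHWR), introduced by Y\"uzba\c{s}\i{}
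and K\"u\c{c}\"ukarslan Y\"uzba\c{s}\i{} \citep{lhwr}, fits
\begin{equation}
 Y_i=\bx_i^\top\bbeta(Z_i)+\varepsilon_i
 \label{eq:model}
\end{equation}
by least squares, weighting each observation by the hyperbolic distance of
\(Z_i\) from a target. Their theory assumes independent observations and a
shrinking bandwidth, and curvature affects the variance only at second order.
In their calibration study, correlated errors lower the coverage of nominal
95\% intervals for the intercept to 73.1\%. They leave open how to obtain
feasible inference for learned representations under dependence.

We study this question for neighbourhoods that are large relative to the radius
of curvature, as those in the simulations of \citep{lhwr} are. The data are
assumed to arise from independent shocks through a rule that favours no
location or direction. The rule may be nonlinear and of infinite range, and the
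influence of distant shocks is subject to no rate. We prove that a finite second
moment then suffices for a central limit theorem. The unknown scale can be
removed by a simple studentization, and the resulting intervals can be made
honest, that is, valid uniformly over the rule.

The flat theory is quite different. Normal inference for spatial and network
data rests on decay conditions for mixing or related coefficients
\citep{conley,kms}. Functions of independent shocks are a standard model there
too, but their limit theorems assume summable influence \citep{wu,evw}. Without
such conditions, averages on Euclidean lattices can converge at slow polynomial
rates to non-Gaussian laws \citep{dm}, and uniform inference is ill posed
\citep{potscher}.

On hyperbolic space, central limit theorems are available for functionals of
Gaussian waves \citep{gp}, for Boolean models under moment conditions on the
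particles \citep{hls}, and for Poisson scores that satisfy a quantitative
localization condition \citep{ty}. These results exploit a specific model or a
decay rate, and the last two supply convergence rates in return. Variance growth
for invariant random measures is analysed spectrally in \citep{bb}. Invariance
alone does not give normality, since Poisson hyperplanes are a counterexample
when \(d\geq4\) \citep{hht}. The second-moment bounds used below are classical.
They are a form of Herz's majorization principle \citep{herz}, with a tree
analogue in \citep{bsv}.

The closest idea is due to Backhausz and Szegedy \citep{bs}, who proved by
entropy methods that eigenvector processes on regular trees are Gaussian if
they are limits of functions of independent labels. We likewise obtain
normality from an approximate eigenfunction equation. Their approximation is on
the scale of the standard deviation and allows a degenerate limit, which would
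not support studentization. The main new steps here are a quantitative
martingale argument on the scale of the mean absolute deviation
(Lemma~\ref{lem:qv}) and a lower bound showing that this scale never
degenerates (Lemma~\ref{lem:lower}).

Section~\ref{sec:shocks} describes the dependence model, and
Section~\ref{sec:method} defines the estimator and its standard error.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
discusses their scope. Proofs are in
Appendices~\ref{app:geometry}--\ref{app:examples}.

\section{From Independent Shocks to Dependent Data}
\label{sec:shocks}

\subsection{Geometry and weights}

Let \(\HH\) be hyperbolic space of dimension \(d\geq2\) and curvature \(-1\);
any other negative curvature reduces to this one by rescaling. Write \(\dH\) for
distance, \(dz\) for volume, \(\Delta\) for the Laplace--Beltrami operator, and
\(\varrho=(d-1)/2\). Fix a target \(o\), and let \(|z|=\dH(o,z)\) and
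\(\theta(z)=\log_o(z)/|z|\in\Sph\) be polar coordinates about it. The volume of
the neighbourhood is
\[
 N_h=\Vol\{B(o,h)\}\asymp e^{2\varrho h}.
\]
Throughout, \(h\geq3\) is deterministic and limits are taken as
\(h\to\infty\). A \emph{spherical polynomial} is the restriction of a polynomial
to \(\Sph\). Integrals over \(\Sph\) use the uniform probability measure, and
\(\overline\psi\) denotes the mean of \(\psi\).

\begin{assumption}[Admissible weights]
\label{ass:weights}
The weights are \(w_h(r)=k_h(h-r)\mathbf1(r\leq h)\) with \(k_h\in C^1[0,h]\).
For some \(C\) and \(m\), \(|k_h(t)|+|k_h'(t)|\leq C(1+t)^m\). Moreover
\(k_h\to k\) pointwise, and \(\int_0^\infty k(t)e^{-\varrho t}\,dt\neq0\).
\end{assumption}

The main examples come from kernels of the form
\begin{equation}
 K(u)=(1-u)^mK_0(u)\mathbf1(u\leq1),\qquad
 w_h(r)=h^mK(r/h)/K_0(1),
 \label{eq:kernel}
\end{equation}
where \(m\geq0\) is an integer, \(K_0\geq0\) is smooth on \([0,1]\), and
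\(K_0(1)>0\). Here \(k(t)=t^m\). The boxcar, bisquare, and tricube kernels have
\(m=0,2,3\). The factor \(h^m/K_0(1)\) cancels from weighted least squares.

\subsection{Bernoulli fields}

Let \(W\) be Gaussian white noise on \([0,1]\times\HH\). Isometries act on its
second coordinate, and the first coordinate is auxiliary. A random object is
called \emph{Bernoulli} if it is a measurable function of \(W\) that commutes
with isometries. For a real field \(\xi\) this means
\begin{equation}
 \xi(gz;gW)=\xi(z;W)\quad\text{almost surely, for each isometry \(g\) and each
 \(z\)}.
 \label{eq:bernoulli}
\end{equation}
Equation~\eqref{eq:bernoulli} is a symmetry requirement. It places no
restriction on the range or form of the dependence. Discrete shocks are covered
as well.

\begin{proposition}[Poisson shocks]
\label{prop:poisson}
A homogeneous Poisson process on \(\HH\), with independent identically
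distributed marks in a standard Borel space and independent uniform orthonormal
frames at its points, can be realized as a Bernoulli object, jointly with an
independent white noise.
\end{proposition}

Hence every covariant function of a marked Poisson sample is Bernoulli. Examples
include autoregressions on its nearest-neighbour graph, effects shared within
Voronoi cells, and nonlinear transforms of Gaussian moving averages with any
radial square-integrable kernel.

\subsection{Fixed and estimated representations}

Each observation has a true location \(Z_i\) and a working location
\(\widehat Z_i\). A fixed representation has \(\widehat Z_i=Z_i\).

\begin{assumption}[Covariant data]
\label{ass:data}
The collection \(\{(Z_i,\widehat Z_i,\bx_i,\varepsilon_i)\}\), with
\(\bx_i\in\R^p\), is Bernoulli; isometries move both locations and leave
\((\bx_i,\varepsilon_i)\) unchanged. The working locations are locally finite.
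For a constant \(D\) and a set \(U\) of unit volume,
\begin{gather*}
 \E\Big\{\sum_{i:|\widehat Z_i|\leq1}\|\bx_i\|(\|\bx_i\|+|\varepsilon_i|)\Big\}^2\leq D,\\
 \E\sum_{i:Z_i\in U}\bx_i\varepsilon_i=\bm0,\qquad
 \bm M:=\E\sum_{i:Z_i\in U}\bx_i\bx_i^\top\succeq D^{-1}\bm I_p.
\end{gather*}
\end{assumption}

The displacement from \(Z_i\) to \(\widehat Z_i\) need not be small. It may
depend on all the regression errors, including \(\varepsilon_i\), so no
cross-fitting is assumed.

\section{The Estimator and an Angular Standard Error}
\label{sec:method}

Put \(\widehat w_i=w_h(|\widehat Z_i|)\) and
\(\widehat{\bm\Gamma}=\sum_i\widehat w_i\bx_i\bx_i^\top\). The LHWR estimate at
\(o\) and its noise-free counterpart are
\[
 \widehat\bbeta_h=\widehat{\bm\Gamma}^{-1}\sum_i\widehat w_i\bx_iY_i,\qquad
 \widetilde\bbeta_h=\widehat{\bm\Gamma}^{-1}\sum_i\widehat w_i\bx_i\bx_i^\top\bbeta(Z_i).
\]
Fix a contrast \(\ba\in\R^p\) and an integer \(q\geq1\). Choose orthonormal
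spherical polynomials \(\phi_0=1,\phi_1,\ldots,\phi_q\). In the plane one may
take \(\sqrt2\cos\theta,\sqrt2\sin\theta,\sqrt2\cos2\theta,\ldots\). Define
\begin{equation}
 T_l=\ba^\top\widehat{\bm\Gamma}^{-1}\sum_i\widehat w_i\,
 \phi_l\{\theta(\widehat Z_i)\}\,\bx_i(Y_i-\bx_i^\top\widehat\bbeta_h),\qquad
 \widehat s_h^{\,2}=\frac1q\sum_{l=1}^qT_l^2.
 \label{eq:se}
\end{equation}
Equation~\eqref{eq:se} is an orthonormal-series variance estimator of the kind
developed in \citep{phillips,muller,mw}, applied to the directions seen from the
target. With \(t_{q,\alpha}\) the \(1-\alpha/2\) quantile of Student's \(t_q\)
law and a margin \(r\geq0\), the interval is
\[
 I_h(r)=\ba^\top\widehat\bbeta_h\pm(t_{q,\alpha}\widehat s_h+r).
\]
It requires neither a dependence range nor a model for the coordinate errors.

\section{What Negative Curvature Guarantees}
\label{sec:theory}

We begin with a centred Bernoulli field \(\xi\) of finite variance
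\(\sigma^2=\E\xi(o)^2\). For a spherical polynomial \(\phi\), let
\begin{equation}
 S_h(\phi)=e^{-\varrho h}\int_\HH w_h(|z|)\phi\{\theta(z)\}\xi(z)\,dz,\qquad
 b_h=\sqrt{\pi/2}\;\E|S_h(1)|.
 \label{eq:sum}
\end{equation}
The factor \(e^{-\varrho h}\) in Equation~\eqref{eq:sum} is of order
\(N_h^{-1/2}\). Normalization by the first absolute moment is familiar from the
theory of strongly mixing sequences \citep{ddp}.

\begin{theorem}[Central limit theorem without a dependence condition]
\label{thm:clt}
Under Assumption~\ref{ass:weights}, let \(\xi\) be any centred Bernoulli field
with \(0<\sigma<\infty\). Then
\begin{equation}
 b_h^{-1}\{S_h(\phi_0),\ldots,S_h(\phi_q)\}\Rightarrow N_{q+1}(\bm0,\bm I).
 \label{eq:clt}
\end{equation}
Moreover \(b_h=o(h)\), and \(b_h\) has a limit \(\tau\in(0,\infty]\). The limit
is finite exactly when \(\Var S_h(1)\) is bounded, and then
\(\Var S_h(1)\to\tau^2\).
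\end{theorem}
Equation~\eqref{eq:clt} shows that the dependence enters the limit through one
scale, common to all harmonics. The case \(\tau=\infty\) is long memory. It is
handled by the following bound, which holds at every bandwidth. Let \(d_W\)
denote the Wasserstein distance of order one.

\begin{theorem}[Uniform normal approximation]
\label{thm:uniform}
Under Assumption~\ref{ass:weights}, for each spherical polynomial \(\phi\) there
is a constant \(C\), depending only on \(d\), \(\phi\), and the weight family,
such that every centred square-integrable Bernoulli field and every \(h\geq3\)
satisfy \(\Var S_h(\phi)\leq C\sigma^2h^2\) and
\begin{equation}
 d_W\big\{S_h(\phi),N(0,b_h^2\,\overline{\phi^2})\big\}
 \leq C\sigma^{1/4}(\sigma+b_h)^{3/4}.
 \label{eq:uniform}
\end{equation}
\end{theorem}
When \(b_h\geq\sigma\), Equation~\eqref{eq:uniform} gives a relative error of
order \((\sigma/b_h)^{1/4}\). Dependence that greatly inflates the fluctuations
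thus forces them to be nearly Gaussian.

\begin{proposition}[The logarithmic factor is sharp]
\label{prop:sharp}
For the weights in Equation~\eqref{eq:kernel} and any
\(\epsilon_h\downarrow0\), some Gaussian Bernoulli field has
\(b_h\geq\epsilon_hh\) for all large \(h\).
\end{proposition}
By the uniform boundedness principle, the fields with \(\tau<\infty\) therefore
form a meagre subset of the Hilbert space of centred Bernoulli fields. In this
sense long memory is the typical case.

\subsection{Local coefficients}

The coefficient field in Equation~\eqref{eq:model} is deterministic and may
depend on \(h\). Its variation over the neighbourhood is
\[
 \osc_h=\max\{\|\bbeta(Z_i)-\bbeta(o)\|:|\widehat Z_i|\leq h\}.
\]

\begin{assumption}[Kernel for point data]
\label{ass:kernel}
The weights have the form \eqref{eq:kernel} with
\(m\geq2\lfloor d/4\rfloor+2\).
\end{assumption}
The bisquare and tricube kernels qualify for \(d=2,3\).

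\begin{theorem}[Normality and exact studentization]
\label{thm:regression}
Let Assumptions~\ref{ass:data} and~\ref{ass:kernel} hold for a fixed law, and
suppose the random measure
\(\sum_i\ba^\top\bm M^{-1}\bx_i\varepsilon_i\,\delta_{\widehat Z_i}\) is not
almost surely zero. There are constants \(s_h\), with
\(\liminf N_h^{1/2}s_h>0\) and \(s_h=o(N_h^{-1/2}\log N_h)\), such that for
arbitrary coefficient fields
\begin{equation}
 \ba^\top(\widehat\bbeta_h-\widetilde\bbeta_h)/s_h\Rightarrow N(0,1).
 \label{eq:reg-clt}
\end{equation}
If also \(\osc_h=o_p(N_h^{-1/2})\), then
\begin{equation}
 \ba^\top\{\widehat\bbeta_h-\bbeta(o)\}/\widehat s_h\Rightarrow t_q,
 \label{eq:student}
\end{equation}
and \(I_h(0)\) covers \(\ba^\top\bbeta(o)\) with probability tending to
\(1-\alpha\).
\end{theorem}
Equation~\eqref{eq:reg-clt} is centred at the smoothing target, whereas
Equation~\eqref{eq:student} uses undersmoothing. Coordinate errors can change
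\(s_h\), but \(\widehat s_h\) accounts for that change automatically.

\subsection{Uniform coverage and the flat comparison}

A limit theorem for each fixed law leaves open whether, at every sample size,
some law defeats the interval. The next result lets the law change with \(h\),
which is equivalent to uniformity.

\begin{theorem}[Honest intervals]
\label{thm:honest}
Let Assumption~\ref{ass:kernel} hold. Consider any family of laws and
coefficient fields, indexed by \(h\), that satisfies Assumption~\ref{ass:data}
with a common \(D\). If the deterministic margins satisfy
\(N_h^{1/2}r_h\to\infty\) and \(\osc_h=o_p(r_h)\), then
\begin{equation}
 \liminf_{h\to\infty}\Pr\{\ba^\top\bbeta(o)\in I_h(r_h)\}\geq1-\alpha.
 \label{eq:honest}
\end{equation}
The length of the interval is \(O_p(N_h^{-1/2}\log N_h+r_h)\). Under a fixed law
as in Theorem~\ref{thm:regression}, it is \(O_p(s_h+r_h)\).
\end{theorem}
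The constant \(D\) need not be known. Under undersmoothing, \(N_h^{1/2}r_h\) may
diverge arbitrarily slowly, so the length matches the actual sampling error up
to an arbitrarily slowly growing factor.

\begin{proposition}[No flat counterpart]
\label{prop:flat}
Replace \(\HH\) by \(\R^d\), take the intercept-only model with a constant
coefficient, and let \(\alpha<1/2\). No interval computed from the observations
in \(B(o,h)\) both satisfies Equation~\eqref{eq:honest} for all families of laws
as above and has length tending to zero in probability for every coefficient
value under a unit-rate Poisson design with independent standard normal errors.
\end{proposition}
Proposition~\ref{prop:flat} is an impossibility statement of a familiar type
\citep{potscher}. It shows that Theorem~\ref{thm:honest} depends on the
curvature and does not follow from the shock model alone.

\section{Discussion}
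\label{sec:discussion}

Two geometric facts drive the results. First, the spectrum of \(-\Delta\) begins
at \(\varrho^2>0\). Independent shocks therefore cannot produce a field that is
random yet almost constant over a large region. Second, a ball average can
become unusually large only through frequencies near the bottom of the spectrum.
For such frequencies, a divergence identity shows that the martingale quadratic
variation of the average changes little, in relative terms, as the centre of the
ball moves. By the first fact it is then almost deterministic, and the average
is almost Gaussian.

The assumptions have real content. Covariance under isometries implies a design
of constant intensity, so designs concentrated around a distinguished root are
excluded. The same symmetry is required of the working coordinates, and we do
not verify it for any particular embedding algorithm. The bandwidth is
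deterministic, so selection by cross-validation is not covered. Coefficient
variation must be negligible or absorbed into the margin. Finally, \(b_h\) grows
at most logarithmically in \(N_h\), so Equation~\eqref{eq:uniform} guarantees
only slow convergence under long memory, and no rate is claimed when
\(\tau<\infty\). We have not studied finite-sample calibration.

\section{Conclusion}

For small neighbourhoods, hyperbolic and Euclidean local regression have the
same first-order theory. For large neighbourhoods and covariant shock models,
they differ in whether inference under unrestricted dependence is possible. On
hyperbolic space, second moments give normal limits, dependence costs at most a
logarithmic factor, and angular contrasts of the residuals supply a standard
error.

\appendix
\numberwithin{equation}{section}

\section{Geometric and Spectral Estimates}
\label{app:geometry}

Unless stated otherwise, constants depend only on \(d\), the weight family, and
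the spherical polynomial involved. Norms of radial functions are taken in
\(L^2(\HH)\).

\begin{lemma}[Two-centre bounds]
\label{lem:two-centre}
For nonnegative radial \(f,\nu\in L^2(\HH)\) and \(|z|=r>0\),
\begin{align}
 \int f(|y|)\nu\{\dH(z,y)\}\,dy&\leq C(1+r)e^{-\varrho r}\|f\|\|\nu\|,
 \label{eq:herz}\\
 \int f(|y|)\nu\{\dH(z,y)\}\,|\theta(z)-\theta(y)|\,dy&\leq Ce^{-\varrho r}\|f\|\|\nu\|.
 \label{eq:herz-angle}
\end{align}
\end{lemma}

\begin{proof}
Let \(a=\{|y|+r-\dH(z,y)\}/2\in[0,r]\), and let \(\vartheta\) be the angle at
\(o\) of the triangle \(ozy\). The hyperbolic law of cosines gives
\begin{equation}
 \tfrac14|\theta(z)-\theta(y)|^2=\sin^2(\vartheta/2)
 =\frac{\sinh(|y|-a)\sinh(r-a)}{\sinh|y|\,\sinh r}\leq e^{-2a}.
 \label{eq:half-angle}
\end{equation}
The angle at \(z\) obeys the same bound with \(r-a\) in place of \(a\). Thus
\(E_j=\{y:j\leq a<j+1\}\) occupies a fraction at most \(Ce^{-2\varrho j}\) of
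each sphere about \(o\), and at most \(Ce^{-2\varrho(r-j)}\) of each sphere
about \(z\). By Cauchy--Schwarz, \(E_j\) contributes at most
\(Ce^{-\varrho r}\|f\|\|\nu\|\) to the first integral. Sum over
\(0\leq j\leq r\). In the second integral,
Equation~\eqref{eq:half-angle} supplies the summable factor \(2e^{-j}\).
\end{proof}

We use the following standard facts \citep{helgason}. On \(L^2(\HH)\), the
operator \(-\Delta\) has purely absolutely continuous spectrum
\(\{\varrho^2+\lambda^2:\lambda\geq0\}\). Convolution with an integrable radial
\(f\) is the spectral multiplier
\(\widehat f(\lambda)=\int f(|z|)\varphi_\lambda(|z|)\,dz\), where
\begin{equation}
 \varphi_\lambda(r)=\int_{\Sph}(\cosh r-\theta_1\sinh r)^{-\varrho+i\lambda}\,d\theta
 \label{eq:spherical}
\end{equation}
is the real radial eigenfunction with eigenvalue \(\varrho^2+\lambda^2\).
Furthermore \(\varphi_0(r)\asymp(1+r)e^{-\varrho r}\), and for \(\lambda>0\),
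\begin{equation}
 e^{\varrho r}\varphi_\lambda(r)=2\operatorname{Re}\{\mathbf c(\lambda)e^{i\lambda r}\}+o(1)
 \quad(r\to\infty),\qquad
 \mathbf c(\lambda)=c_d\frac{\Gamma(i\lambda)}{\Gamma(\varrho+i\lambda)},
 \label{eq:hc}
\end{equation}
with \(c_d>0\). Up to a constant, \(f\mapsto\widehat f\) extends to an isometry
of the radial functions in \(L^2(\HH)\) onto
\(L^2(|\mathbf c(\lambda)|^{-2}d\lambda)\).

\begin{lemma}[Transform of the weights]
\label{lem:transform}
The function \(F_h=e^{-\varrho h}\widehat w_h\) satisfies
\begin{equation}
 |F_h(\lambda)|\leq C\min(h,\lambda^{-1}).
 \label{eq:multiplier}
\end{equation}
There is an almost everywhere positive function
\(\Theta(\lambda)\leq C\lambda^{-2}\), with
\(\Theta(\lambda)\asymp\lambda^{-2}\) near zero, such that
\begin{equation}
 \int F_h^2\,d\mu\to\int\Theta\,d\mu
 \label{eq:rl}
\end{equation}
for every finite absolutely continuous signed measure \(\mu\) with
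\(\int\lambda^{-2}d|\mu|<\infty\).
\end{lemma}

\begin{proof}
Equation~\eqref{eq:spherical} gives \(|\varphi_\lambda|\leq\varphi_0\) and
\(|\varphi_\lambda'|\leq(\varrho+\lambda)\varphi_0\). The first inequality
yields \(|F_h|\leq Ch\). The function
\(g(r)=\varphi_\lambda(r)\sinh^\varrho r\) satisfies \(|g|\leq C(1+r)\) and
\[
 g''+\lambda^2g=\varrho(\varrho-1)g/\sinh^2r.
\]
Hence the derivative of \((g'^2+\lambda^2g^2)^{1/2}\) is bounded by
\(C(1+r)/\sinh^2r\), which is integrable on \([1,\infty)\). Its value at one is
at most \(C(1+\lambda)\), so \(|g'|+\lambda|g|\leq C(1+\lambda)\) for
\(r\geq1\). It follows that
\(|\varphi_\lambda'(r)|\leq Ce^{-\varrho r}(1+\lambda)^2/\lambda\), a bound that
is immediate for \(r\leq1\). The divergence theorem now gives
\[
 \Big|\int_{B(o,R)}\varphi_\lambda(|z|)\,dz\Big|
 =\frac{\operatorname{Area}\{\partial B(o,R)\}\,|\varphi_\lambda'(R)|}{\varrho^2+\lambda^2}
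 \leq Ce^{\varrho R}/\lambda.
\]
Since \(w_h=k_h(0)\mathbf1_{[0,h]}+\int_0^hk_h'(t)\mathbf1_{[0,h-t]}\,dt\),
Equation~\eqref{eq:multiplier} follows.

For fixed \(\lambda>0\), Equation~\eqref{eq:hc} and dominated convergence give
\[
 F_h(\lambda)=\operatorname{Re}\{e^{i\lambda h}\zeta(\lambda)\}+o(1),\qquad
 \zeta(\lambda)=c_d'\,\mathbf c(\lambda)\int_0^\infty k(t)e^{-(\varrho+i\lambda)t}\,dt,
\]
with \(c_d'>0\). In particular \(|\zeta|\leq C/\lambda\). The last integral is
analytic in \(\lambda\) and nonzero at zero. The function \(\mathbf c\) has a
simple pole at zero and no positive zeros. Therefore \(\Theta=|\zeta|^2/2\) has
the stated properties. Finally,
\(F_h^2=\Theta+\tfrac12\operatorname{Re}(e^{2i\lambda h}\zeta^2)+o(1)\), so
dominated convergence and the Riemann--Lebesgue lemma prove
Equation~\eqref{eq:rl}.
\end{proof}

\section{Martingale Representation and Influence Fields}
\label{app:influence}

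Treat the first coordinate of \(W\) as time. An orthonormal basis of
\(L^2(\HH)\) turns \(W\) into countably many independent Brownian motions. Let
\(\mathcal H=L^2([0,1]\times\HH)\). We regard \(v\in\mathcal H\) as a function
\(y\mapsto v(y)\in L^2[0,1]\), so that \(\|v\|^2=\int|v(y)|^2dy\). By It\^o's
representation theorem, every centred square-integrable function \(X\) of \(W\)
equals \(\int v\,dW\) for a unique predictable
\(v\in L^2(\Omega;\mathcal H)\), and \(\E X^2=\E\|v\|^2\). For this theorem and
the two results used next, see \citep{ry}.

\begin{lemma}[Gaussian comparison]
\label{lem:gauss}
If \(X=\int v\,dW\) and \(c\geq0\), then
\(d_W\{X,N(0,c)\}\leq C\,\E\big|\|v\|^2-c\big|^{1/2}\).
\end{lemma}

\begin{proof}
By the Dambis--Dubins--Schwarz theorem, on an enlarged space \(X=B_Q\) for a
Brownian motion \(B\) and the stopping time \(Q=\|v\|^2\). The martingale
\(B_{t\wedge Q}-B_{t\wedge c}\) has total quadratic variation \(|Q-c|\). The
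Burkholder--Davis--Gundy inequality gives
\(\E|B_Q-B_c|\leq C\E|Q-c|^{1/2}\).
\end{proof}

An \emph{influence field} is a family \(v(z)\in L^2(\Omega;\mathcal H)\),
\(z\in\HH\), such that \(v(gz,gy;gW)=v(z,y;W)\) for each isometry \(g\).
Predictability is not required. Put \(\tn v^2=\E\|v(o)\|^2\). By uniqueness, the
integrands of a centred Bernoulli field form an influence field with
\(\tn v=\sigma\). The isometry group acts strongly continuously on
\(L^2(\Omega;\mathcal H)\), so \(z\mapsto v(z)\) is continuous in mean square,
and we use jointly measurable versions. For bounded, compactly supported, radial
\(f\), the convolution \((f*v)(z)=\int f\{\dH(z,z')\}v(z')\,dz'\) is again an
influence field. Define
\[
 U_hv=e^{-\varrho h}w_h*v,\qquad
 Q_\psi(u)=\int\psi\{\theta(y)\}\,|u(o,y)|^2\,dy.
\]

For influence fields \(v,v'\), the quantity
\(\E\langle v(z,y),v'(z,y)\rangle\) depends only on \(\dH(z,y)\), up to null
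sets. Its integral over \(y\) therefore equals its integral over \(z\). In
particular, for almost every \(y\), the Hilbert-valued function \(v(\cdot,y)\)
is square integrable on \(\HH\). Let \(\mu_{v,v'}\) be the joint spectral measure
of \(v(\cdot,y)\) and \(v'(\cdot,y)\) in the variable \(\lambda\), averaged over
\(y\) in a set of unit volume, and write \(\mu_v=\mu_{v,v}\). These measures are
absolutely continuous and bilinear in \((v,v')\). The mass of \(\mu_v\) is
\(\tn v^2\), the total variation of \(\mu_{v,v'}\) is at most
\(\tn v\,\tn{v'}\), and
\begin{equation}
 \E\langle v(o),v'(o)\rangle=\int d\mu_{v,v'},\qquad
 \mu_{f*v,v'}=\mu_{v,f*v'}=\widehat f\,\mu_{v,v'}.
 \label{eq:spectral}
\end{equation}
If \(u=f*v\) with \(f\) smooth, the same exchange of \(y\) and \(z\) gives
\begin{equation}
 \E\|\nabla u(o)\|^2-\varrho^2\E\|u(o)\|^2=\int\lambda^2\,d\mu_u,
 \label{eq:energy}
\end{equation}
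where \(\nabla\) always acts on \(z\).

Call \(v\) \emph{local} if, for some \(R\), it is bounded, it vanishes for
\(\dH(z,y)>R\), and \(v(z)\) depends only on the noise over \(B(z,R)\). Local
fields are dense. Indeed, multiply \(v(z,y)\) by
\(\mathbf1\{\dH(z,y)\leq R,\ |v(z,y)|\leq R\}\), condition on the noise over
\(B(z,R)\), and use dominated and martingale convergence as \(R\to\infty\). The
convolutions above preserve locality.

\begin{lemma}[Second-moment bounds]
\label{lem:second}
Let \(\xi\) be a centred Bernoulli field with variance \(\sigma^2<\infty\) and
integrands \(v\).
\begin{enumerate}
\item[(a)] \(|\Cov\{\xi(o),\xi(z)\}|\leq C\sigma^2(1+|z|)e^{-\varrho|z|}\).
\item[(b)] If \(|g(z)|\leq f(|z|)\) with \(f\) integrable on \(\HH\), then
\[
 \Big\|\int g\xi\,dz\Big\|_{L^2(\Omega)}
 \leq C\sigma\int f(|z|)(1+|z|)e^{-\varrho|z|}\,dz.
\]
\item[(c)] Let \(S_h'(\phi)\) be the stochastic integral of
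\(y\mapsto\phi\{\theta(y)\}(U_hv)(o,y)\). Then
\(\|S_h(\phi)-S_h'(\phi)\|_{L^2(\Omega)}\) is at most \(C\sigma\), and it tends
to zero for fixed \(\xi\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(\E|v(z,y)|^2=\nu\{\dH(z,y)\}^2\), so that \(\|\nu\|=\tn v\). The It\^o
isometry and Equation~\eqref{eq:herz} give (a). In (b), Minkowski's inequality
bounds the root mean square of the integrand at \(y\) by the radial function
\(I(y)=\int f(|z|)\nu\{\dH(z,y)\}\,dz\), which belongs to \(L^2(\HH)\). Now
\[
 \|I\|^2=\int f(|z|)\int I(y)\nu\{\dH(z,y)\}\,dy\,dz,
\]
and Equation~\eqref{eq:herz} proves (b).

In (c), the difference has integrand
\[
 e^{-\varrho h}\int w_h(|z|)\,[\phi\{\theta(z)\}-\phi\{\theta(y)\}]\,v(z,y)\,dz.
\]
This expression is linear in \(v\) and is defined for every influence field.
Since \(\phi\) is Lipschitz, the preceding argument with
Equation~\eqref{eq:herz-angle} bounds its norm by
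\(C\tn v\,e^{-\varrho h}\int|w_h(|z|)|e^{-\varrho|z|}dz\leq C\tn v\). If \(v\)
is local, Equation~\eqref{eq:half-angle} gives
\(|\theta(z)-\theta(y)|\leq2e^{R-|z|}\) on its support, and the argument for (b)
shows that the norm tends to zero. Density completes the proof.
\end{proof}

\begin{lemma}[Local fields]
\label{lem:local}
For every influence field \(v\) and bounded \(\psi\),
\(\E Q_\psi(U_hv)=\overline\psi\,\tn{U_hv}^2\). If \(v\) is local, then
\(\Var Q_\psi(U_hv)=O(e^{-2\varrho h})\), with a constant depending on \(v\).
\end{lemma}

\begin{proof}
The first claim follows from rotation invariance. For local \(v\), the variable
\(|(U_hv)(o,y)|\) is at most
\(C_ve^{-\varrho h}(1+|h-|y||)^m\mathbf1(|y|\leq h+R)\), and it depends only on
the noise over \(B(y,2R)\). Values at points more than \(4R\) apart are
independent. The variance is thus at most a constant times the integral of the
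fourth power of this bound, which is \(O(e^{-2\varrho h})\).
\end{proof}

\section{Concentration of the Quadratic Variation}
\label{app:qv}

The next lemma bounds the fluctuations of \(\|u(o)\|^2\) in terms of
\(\E\|u(o)\|\). No comparison between the first and second moments of
\(\|u(o)\|\) is assumed.

\begin{lemma}[Rigidity near the bottom of the spectrum]
\label{lem:qv}
Let \(u\) be an influence field with \(\int\lambda^2d\mu_u\leq1\). Put
\(A=\E\|u(o)\|\) and \(\gamma=[\E\{1+\|u(o)\|^2\}^{1/4}]^4-1\). For every
spherical polynomial \(\psi\),
\begin{equation}
 \E|Q_\psi(u)-\overline\psi\gamma|^{1/2}\leq C(1+A)^{3/4}.
 \label{eq:qv}
\end{equation}
\end{lemma}

\begin{proof}
Convolution with a smooth radial probability density of small support does not
increase \(\int\lambda^2d\mu_u\), and it approximates \(u\) in norm. Both sides
of Equation~\eqref{eq:qv} are continuous in that norm. We may therefore assume
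that \(u\) is such a convolution. Then \(z\mapsto u(z)\in\mathcal H\) is almost
surely smooth, and the suprema of \(\|u\|\) and \(\|\nabla u\|\) over compact
sets are square integrable.

\emph{Step 1: an energy identity.} This step adapts the classical proof of the
spectral gap \citep{mckean}. Let
\[
 L_y(z)=\log\{1+\cosh\dH(z,y)\},\qquad \bn=\nabla L_y.
\]
The function \(L_y\) is smooth, and its derivatives are bounded uniformly in
\(y\). In polar coordinates about \(y\),
\[
 |\bn|=\tanh\{\dH(z,y)/2\},\qquad
 \dv\bn=\tfrac12(1-|\bn|^2)+\varrho(1+|\bn|^2).
\]
Set \(\eta=\nabla u+\varrho u\bn\) and, as functions of \(z\),
\[
 Q=\int|u|^2dy,\qquad J=\int|u|^2\bn\,dy,\qquad H=\int(1-|\bn|^2)|u|^2dy.
\]
Then \(|J|\leq Q\) and \(H\geq0\). With inner products taken in
\(\mathcal H\), differentiation gives
\begin{equation}
 \nabla Q=2\langle u,\eta\rangle-2\varrho J,\qquad
 \dv J=2\langle u,\eta\cdot\bn\rangle+(\varrho+\tfrac12)H.
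 \label{eq:identities}
\end{equation}
The expectations of \(J(z)\) and of \(\{1+Q(z)\}^{-1/2}J(z)\) are tangent
vectors fixed by all rotations about \(z\), so they vanish. The local moment
bounds allow differentiation under the expectation, whence
\begin{equation}
 \E\dv J=0,\qquad \E\dv\{(1+Q)^{-1/2}J\}=0.
 \label{eq:div-zero}
\end{equation}
Now
\(\|\nabla u\|^2=\|\eta\|^2-2\varrho\langle u,\eta\cdot\bn\rangle+\varrho^2(Q-H)\).
Taking expectations, and using \(\E\dv J=0\) and Equation~\eqref{eq:energy},
we obtain
\begin{equation}
 \E\|\eta\|^2+\tfrac\varrho2\,\E H=\int\lambda^2d\mu_u\leq1.
 \label{eq:defect}
\end{equation}

\emph{Step 2: the fourth root of \(Q\) has bounded variance.} By
Equation~\eqref{eq:identities},
\begin{align*}
 \dv\frac{J}{(1+Q)^{1/2}}
 &=\frac{\varrho|J|^2-\langle u,\eta\rangle\cdot J}{(1+Q)^{3/2}}
   +\frac{2\langle u,\eta\cdot\bn\rangle+(\varrho+\frac12)H}{(1+Q)^{1/2}}\\
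 &\geq\frac{\varrho|J|^2}{(1+Q)^{3/2}}-3\|\eta\|.
\end{align*}
Equations~\eqref{eq:div-zero} and~\eqref{eq:defect} imply
\(\varrho\,\E\{(1+Q)^{-3/2}|J|^2\}\leq3\). For \(\Psi=(1+Q)^{1/4}\) it follows
that
\[
 \E|\nabla\Psi|^2=\frac1{16}\E\frac{|\nabla Q|^2}{(1+Q)^{3/2}}
 \leq\frac12\E\|\eta\|^2+\frac{\varrho^2}2\E\frac{|J|^2}{(1+Q)^{3/2}}
 \leq\frac{1+3\varrho}2.
\]
The field \(\Psi\) is itself Bernoulli and square integrable. By
Lemma~\ref{lem:second}(a), its correlation is at most \(1/2\) at a distance
\(r_0\) that depends only on \(d\). For \(|z|=r_0\), integration along the
geodesic gives
\begin{equation}
 \Var\Psi(o)\leq\E\{\Psi(z)-\Psi(o)\}^2\leq r_0^2\,\E|\nabla\Psi|^2\leq C.
 \label{eq:var-psi}
\end{equation}

\emph{Step 3: directions.} For \(\omega\in\Sph\), let
\(z_\omega=\exp_o(\omega)\), and let
\[
 P_\omega(\theta)=(\cosh1-\omega\cdot\theta\,\sinh1)^{-2\varrho}
\]
be the Poisson kernel at \(z_\omega\), which has mean one. We have
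\(\nabla(e^{\varrho L_y}u)=e^{\varrho L_y}\eta\), and \(L_y\) is 1-Lipschitz.
Integrating from \(o\) to \(z_\omega\) yields
\[
 \big\|u(z_\omega)-e^{\varrho\{L_\cdot(o)-L_\cdot(z_\omega)\}}u(o)\big\|
 \leq e^\varrho\int_0^1\|\eta\{\exp_o(s\omega)\}\|\,ds.
\]
By the law of cosines,
\(e^{\varrho\{L_y(o)-L_y(z_\omega)\}}=P_\omega\{\theta(y)\}^{1/2}+O(e^{-|y|})\)
uniformly. Also \(e^{-|y|}\leq1-|\bn|^2\) at \(z=o\). Consequently
\[
 |Q(z_\omega)^{1/2}-Q_{P_\omega}(u)^{1/2}|
 \leq e^\varrho\int_0^1\|\eta\{\exp_o(s\omega)\}\|\,ds+CH(o)^{1/2},
\]
and the right side has second moment at most \(C\) by
Equation~\eqref{eq:defect}. Put \(\Psi_\omega=\{1+Q_{P_\omega}(u)\}^{1/4}\) and
\(c=\E\Psi(o)\). The map \(x\mapsto(1+x^2)^{1/4}\) is 1-Lipschitz, so
Equation~\eqref{eq:var-psi} gives \(\E(\Psi_\omega-c)^2\leq C\). Since
\(P_\omega\) is bounded, \(\Psi_\omega\leq C\Psi(o)\). Therefore
\begin{equation}
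 |Q_{P_\omega}(u)-\gamma|=|\Psi_\omega^4-c^4|
 \leq C|\Psi_\omega-c|\{\Psi(o)+c\}^3.
 \label{eq:poisson-qv}
\end{equation}

The kernel \(P_\omega(\theta)\) is a power series in \(\omega\cdot\theta\) with
positive coefficients. Each \((\omega\cdot\theta)^l\) is a positive semidefinite
zonal kernel with a positive eigenvalue on the harmonics of degree \(l\). Hence
\(P\) acts as a positive scalar on the harmonics of each degree, and
\(\psi=\int\psi_1(\omega)P_\omega\,d\omega\) for a spherical polynomial
\(\psi_1\) with \(\overline{\psi_1}=\overline\psi\). Integrate
Equation~\eqref{eq:poisson-qv} against \(|\psi_1|\) and apply H\"older's
inequality:
\[
 \E|Q_\psi(u)-\overline\psi\gamma|^{1/2}
 \leq C\Big\{\E\Big(\int|\Psi_\omega-c|\,d\omega\Big)^2\Big\}^{1/4}
 \big[\E\{\Psi(o)+c\}^2\big]^{3/4}.
\]
The first factor is bounded, and \(c^2\leq\E\Psi(o)^2\leq1+A\).
\end{proof}

Lemma~\ref{lem:qv} is informative when \(A\) is large. A large second moment
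would not imply this, because it could be due to rare events. The next lemma
supplies the required lower bound on the first moment.

Choose a nonzero smooth radial \(f_0\geq0\) of compact support, and set
\(f_1=f_0*f_0/\widehat f_0(0)^2\). By Equation~\eqref{eq:spherical},
\(\widehat f_1\) is smooth and even, \(\widehat f_1(0)=1\), and
\(0\leq\widehat f_1(\lambda)<1\) for \(\lambda>0\). The filter
\(\Pi_nv=v-f_1^{*n}*v\) preserves locality. Its multiplier
\(\pi_n=1-\widehat f_1^{\,n}\) satisfies
\begin{equation}
 0\leq\pi_n(\lambda)\leq\min(1,C_n\lambda^2),\qquad
 \pi_n(\lambda)\uparrow1\quad(\lambda>0).
 \label{eq:filter}
\end{equation}

\begin{lemma}[The scale does not degenerate]
\label{lem:lower}
For every influence field \(v\),
\[
 \liminf_{h\to\infty}\E\|(U_hv)(o)\|\geq\Big(\int\Theta\,d\mu_v\Big)^{1/2},
\]
where the right side may be infinite.
\end{lemma}

\begin{proof}
Write \(A_h=\E\|(U_hv)(o)\|\). We may suppose that \(A_*=\liminf A_h\) is
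finite. Fix \(n\) and a local \(v'\), and put \(u'=U_h\Pi_nv'\). By
Lemma~\ref{lem:local},
\[
 \E\{\|u'(o)\|-\tn{u'}\}^2\leq\E\big|\|u'(o)\|^2-\tn{u'}^2\big|=O(e^{-\varrho h}).
\]
Equation~\eqref{eq:multiplier} gives \(\tn{U_hv}\leq Ch\tn v\). By
Equation~\eqref{eq:spectral} and Cauchy--Schwarz,
\[
 \int F_h^2\pi_n\,d\mu_{v,v'}\leq\E\{\|(U_hv)(o)\|\,\|u'(o)\|\}
 \leq A_h\tn{u'}+O(he^{-\varrho h/2}).
\]
Equation~\eqref{eq:filter} allows us to apply Equation~\eqref{eq:rl} on both
sides, which gives
\[
 \int\Theta\pi_n\,d\mu_{v,v'}\leq A_*\Big(\int\Theta\pi_n^2\,d\mu_{v'}\Big)^{1/2}.
\]
Since \(\Theta\pi_n\) is bounded, we may let \(v'\to v\). Using
\(\pi_n^2\leq\pi_n\), we obtain \(\int\Theta\pi_n\,d\mu_v\leq A_*^2\). Monotone
convergence in \(n\) finishes the proof.
\end{proof}

\section{Proofs of the Limit Theorems}
\label{app:limits}

Let \(v\) be the influence field of \(\xi\), and let
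\(A_h=\E\|(U_hv)(o)\|\). The integral \(S_h'(\phi)\) in
Lemma~\ref{lem:second}(c) has total quadratic variation
\(Q_{\phi^2}(U_hv)\).

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The variance bound follows from Lemma~\ref{lem:second}(b).
Equation~\eqref{eq:uniform} is homogeneous in \(\xi\), and
Equation~\eqref{eq:multiplier} gives
\(\int\lambda^2F_h^2\,d\mu_v\leq C\sigma^2\). We may thus rescale so that
\(\sigma\) is a fixed positive constant for which this integral is at most one.
Apply Lemma~\ref{lem:qv} to \(u=U_hv\) and \(\psi=\phi^2\), and denote its
constant \(\gamma\) by \(\gamma_h\). Lemmas~\ref{lem:gauss}
and~\ref{lem:second}(c) give
\begin{equation}
 d_W\{S_h(\phi),N(0,\gamma_h\overline{\phi^2})\}\leq C(1+A_h)^{3/4}.
 \label{eq:pre-uniform}
\end{equation}
For \(\phi=1\) this implies \(|b_h-\gamma_h^{1/2}|\leq C(1+A_h)^{3/4}\).
Equation~\eqref{eq:qv} with \(\psi=1\) gives the same bound for
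\(|A_h-\gamma_h^{1/2}|\). Hence \(A_h\leq b_h+C(1+A_h)^{3/4}\), and so
\begin{equation}
 1+A_h\leq C(1+b_h).
 \label{eq:A-b}
\end{equation}
Replacing \(\gamma_h^{1/2}\) by \(b_h\) in Equation~\eqref{eq:pre-uniform}
proves Equation~\eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Define \(\tau^2=\int\Theta\,d\mu_v\). It is positive because \(\mu_v\) is
nonzero and absolutely continuous. By Equation~\eqref{eq:multiplier} and
dominated convergence, \(\Var S_h(1)=\int F_h^2d\mu_v=o(h^2)\). Thus
\(b_h=o(h)\).

Suppose \(\tau=\infty\). Lemma~\ref{lem:lower} gives \(A_h\to\infty\), and
Equation~\eqref{eq:A-b} gives \(b_h\to\infty\). The variance then diverges too.
By Theorem~\ref{thm:uniform},
\(S_h(\phi)/b_h\Rightarrow N(0,\overline{\phi^2})\).

Suppose \(\tau<\infty\). Then \(\int\lambda^{-2}d\mu_v<\infty\), so
\(\Var S_h(1)=\tn{U_hv}^2\) is bounded and converges to \(\tau^2\) by
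Lemma~\ref{lem:transform}. For local \(v'\),
\[
 \sup_h\tn{U_hv-U_h\Pi_nv'}
 \leq C\Big\{\int\lambda^{-2}(1-\pi_n)^2d\mu_v\Big\}^{1/2}+C_n\tn{v-v'}.
\]
Choosing first \(n\) and then \(v'\) makes this arbitrarily small. Thus
\(Q_{\phi^2}(U_h\Pi_nv')\) approximates \(Q_{\phi^2}(U_hv)\) in \(L^1\),
uniformly in \(h\). Lemma~\ref{lem:local} now gives
\(Q_{\phi^2}(U_hv)\to\tau^2\overline{\phi^2}\) in \(L^1\). By
Lemmas~\ref{lem:gauss} and~\ref{lem:second}(c), \(S_h(\phi)\) converges to
\(N(0,\tau^2\overline{\phi^2})\) in \(d_W\). In particular \(b_h\to\tau\).

In both cases the Cram\'er--Wold device, applied with
\(\phi=\sum_lc_l\phi_l\), proves Equation~\eqref{eq:clt}.
\end{proof}

\section{Proofs for Fixed and Estimated Representations}
\label{app:regression}

\begin{lemma}[Reduction of point data to a field]
\label{lem:points}
Under Assumption~\ref{ass:kernel}, there are admissible weights
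\(\widetilde w_h\) with the following property. Let \(\mathcal M\) be a centred
Bernoulli signed measure with
\(\big\||\mathcal M|\{B(o,1)\}\big\|_{L^2(\Omega)}\leq D'\). There is a centred
Bernoulli field \(\xi\) with \(\sigma\leq CD'\), and with \(\sigma>0\) unless
\(\mathcal M=0\) almost surely, such that
\[
 \Big\|e^{-\varrho h}\int w_h(|z|)\phi\{\theta(z)\}\,\mathcal M(dz)
 -\widetilde S_h(\phi)\Big\|_{L^2(\Omega)}\leq D'o(1).
\]
Here \(\widetilde S_h\) is formed from \(\xi\) and \(\widetilde w_h\), and the
\(o(1)\) term does not depend on \(\mathcal M\).
\end{lemma}

\begin{proof}
Let \(j=\lfloor d/4\rfloor+1\), and let \(G\) be the kernel of
\((1-\Delta)^{-j}\). As a mixture of heat kernels, \(G\) is positive, radially
decreasing, and of integral one. It lies in \(L^2(\HH)\), because \(4j>d\) and
\(|\mathbf c(\lambda)|^{-2}\leq C(1+\lambda)^{d-1}\). Put
\(\xi=G*\mathcal M\), and split \(G\) at radius three. By stationarity and
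Young's inequality, the inner part of \(G*|\mathcal M|\) has second moment at
most \(C\|G\|^2\E[|\mathcal M|\{B(o,4)\}^2]\). By monotonicity, the outer part
at \(o\) is at most
\[
 C\int_{|z|>2}G(|z|-1)\,|\mathcal M|\{B(z,1)\}\,dz.
\]
Both parts have \(L^2(\Omega)\) norm at most \(CD'\). Since
\((1-\Delta)^j\xi=\mathcal M\) as distributions, \(\xi\) vanishes only if
\(\mathcal M\) does.

Let \(\chi\) be a smooth cutoff that is zero on \([0,1]\) and one on
\([2,\infty)\). Replacing \(w_h\) by \(\chi w_h\) costs at most
\(CD'h^me^{-\varrho h}\). Because \(m\geq2j\), the compactly supported function
\(g=\chi w_h\phi\) has Lipschitz derivatives of order \(2j-1\). Hence
\(g=G*(1-\Delta)^jg\), and
\(\int g\,d\mathcal M=\int\xi\,(1-\Delta)^jg\,dz\). In polar coordinates,
\(\Delta=\partial_r^2+2\varrho\coth r\,\partial_r+\sinh^{-2}r\,\Delta_{\Sph}\).
Therefore
\[
 (1-\Delta)^jg=\widetilde w_h\phi+O(h^me^{-2|z|})\mathbf1(|z|\leq h),\qquad
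 \widetilde w_h=(1-\Delta)^j(\chi w_h).
\]
By Lemma~\ref{lem:second}(b), the remainder contributes \(D'o(1)\) after
multiplication by \(e^{-\varrho h}\). The weights \(\widetilde w_h\) obey the
bounds in Assumption~\ref{ass:weights}, with limiting profile
\((1-\partial_t^2+2\varrho\partial_t)^jt^m\). The integral of this profile
against \(e^{-\varrho t}\) is \((1+\varrho^2)^jm!/\varrho^{m+1}\neq0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
We use the mass-transport principle \citep{benjamini}: a nonnegative locally
finite measure on \(\HH\times\HH\) that is invariant under the diagonal action
of the isometries has equal marginals. It holds in every dimension, since such a
measure is a mixture of the invariant measures on the sets
\(\{\dH(z,z')=r\}\), each of which is symmetric. Apply it to the pairs
\((Z_i,\widehat Z_i)\), weighted by the positive and negative parts of the
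entries of \(\bx_i\varepsilon_i\) and \(\bx_i\bx_i^\top\). It shows that
\[
 \sum_i\bx_i\varepsilon_i\delta_{\widehat Z_i}\qquad\text{and}\qquad
 \sum_i\bx_i\bx_i^\top\delta_{\widehat Z_i}-\bm M\,dz
\]
are centred, however the working locations depend on the errors.

Let \(V_h=\int w_h(|z|)\,dz\asymp e^{2\varrho h}\) and
\(\delta_h=he^{-\varrho h}\). Write
\(\phi_{li}=\phi_l\{\theta(\widehat Z_i)\}\). Lemma~\ref{lem:points} and the
variance bound in Theorem~\ref{thm:uniform} give, for \(0\leq l\leq q\),
\begin{equation}
 \frac1{V_h}\sum_i\widehat w_i\phi_{li}\bx_i\bx_i^\top
 =\overline{\phi_l}\,\bm M+O_p(\delta_h),\qquad
 \frac1{V_h}\sum_i\widehat w_i\phi_{li}\bx_i\varepsilon_i=O_p(\delta_h).
 \label{eq:gram}
\end{equation}
In particular \(\widehat{\bm\Gamma}\) is invertible with probability tending to
one, and \(V_h\widehat{\bm\Gamma}^{-1}=\bm M^{-1}+O_p(\delta_h)\). Apply
Lemma~\ref{lem:points} to
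\(\mathcal M=\sum_i\ba^\top\bm M^{-1}\bx_i\varepsilon_i\delta_{\widehat Z_i}\).
Let \(b_h=\sqrt{\pi/2}\,\E|\widetilde S_h(1)|\) and
\(s_h=e^{\varrho h}b_h/V_h\). Since \(\delta_h^2=o(N_h^{-1/2})\),
\begin{equation}
 \ba^\top\widehat{\bm\Gamma}^{-1}\sum_i\widehat w_i\phi_{li}\bx_i\varepsilon_i
 =\frac{e^{\varrho h}}{V_h}\widetilde S_h(\phi_l)+o_p(N_h^{-1/2}).
 \label{eq:linear}
\end{equation}
For \(l=0\) the left side is
\(\ba^\top(\widehat\bbeta_h-\widetilde\bbeta_h)\). Theorem~\ref{thm:clt} now
proves Equation~\eqref{eq:reg-clt} and the bounds on \(s_h\).

Each residual equals
\[
 \varepsilon_i+\bx_i^\top\{\bbeta(Z_i)-\bbeta(o)\}
 -\bx_i^\top\{\widehat\bbeta_h-\bbeta(o)\}.
\]
Because \(\sum_i\widehat w_i\|\bx_i\|^2=O_p(V_h)\), the second term contributes
\(O_p(1)\osc_h\) to \(T_l\), and the same bound holds for
\(\widetilde\bbeta_h-\bbeta(o)\). For \(l\geq1\) we have
\(\overline{\phi_l}=0\), so by Equation~\eqref{eq:gram} the third term
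contributes \(O_p(\delta_h)(\delta_h+\osc_h)\). Consequently
\begin{equation}
 \big(\ba^\top\{\widehat\bbeta_h-\bbeta(o)\},T_1,\ldots,T_q\big)
 =\frac{e^{\varrho h}}{V_h}\{\widetilde S_h(\phi_l)\}_{l=0}^q
 +o_p(N_h^{-1/2})+O_p(1)\osc_h.
 \label{eq:expansion}
\end{equation}
Dividing by \(s_h\) and applying Theorem~\ref{thm:clt} and the continuous
mapping theorem proves Equation~\eqref{eq:student}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
The bounds leading to Equation~\eqref{eq:expansion} depend on the law only
through \(D\). That equation therefore holds along the given family, with
remainder \(o_p(r_h)\), and the associated fields have bounded variance. Every
sequence of bandwidths tending to infinity has a subsequence on which \(b_h\) is
bounded or tends to infinity.

In the first case the estimation error is \(O_p(N_h^{-1/2})+o_p(r_h)=o_p(r_h)\),
so the coverage tends to one. In the second case, Theorem~\ref{thm:uniform} and
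the Cram\'er--Wold device show that
\(b_h^{-1}\{\widetilde S_h(\phi_l)\}_{l=0}^q\) is asymptotically standard
normal. The event
\[
 |\widetilde S_h(1)|\leq t_{q,\alpha}
 \Big\{q^{-1}\sum_{l=1}^q\widetilde S_h(\phi_l)^2\Big\}^{1/2}
\]
then has probability tending to \(1-\alpha\), and the margin absorbs the
remainder. This proves Equation~\eqref{eq:honest}.

Theorem~\ref{thm:uniform} also gives
\(\E|\widetilde S_h(\phi_l)|\leq C(1+b_h)\) and \(b_h\leq Ch\), with constants
depending on \(D\) and \(\ba\). Both length statements follow from
Equation~\eqref{eq:expansion}.
\end{proof}

\section{Constructions and the Flat Comparison}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
Disjoint time intervals provide independent white noises
\(W_0,\ldots,W_{d+1}\) on \(\HH\) and leave a further independent copy of \(W\)
unused. Let \(f\geq0\) be a nonzero smooth radial function whose support is the
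ball of radius \(1/4\), and put \(X=f*W_0\). Let \(\Lambda\) be the set of
points \(z\) at which \(X\) exceeds its value at every other point within
distance one. Distinct points of \(\Lambda\) are more than one apart.

The function \(f*f\) belongs to the Cameron--Martin space of \(X\). With positive
probability, \(X\) is therefore so close to \(f*f\) on the closed ball
\(B(o,3)\) that its maximum there lies in \(B(o,1/2)\). A continuous Gaussian
process on a compact metric space, with nondegenerate increments, has an almost
surely unique maximizer \citep[Lemma~2.6]{kp}. On this event the maximizer
belongs to \(\Lambda\). Since \(X\) has finite-range dependence, \(\Lambda\) is
almost surely nonempty.

At \(z\in\Lambda\), use \((f*W_1)(z)\) as a label, and apply Gram--Schmidt to
the gradients of \(f*W_2,\ldots,f*W_{d+1}\) to obtain a frame. Given \(\Lambda\)
and the frames, the labels are independent Gaussian variables. A fixed
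measurable map turns each label into a copy of the desired marked Poisson
process. Move that copy by the isometry taking a reference frame at \(o\) to the
frame at \(z\), and keep its points in the Voronoi cell of \(z\). Conditionally,
the pieces are independent Poisson processes on the cells of a partition. Their
union has the required law, and the construction commutes with isometries. The
same construction works in \(\R^d\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let \(\xi(z)=\int f\{\dH(z,y)\}\,W([0,1]\times dy)\) with radial
\(f\in L^2(\HH)\). By the Plancherel isometry, \(\mu_v\) can be any finite
absolutely continuous measure. For \(\lambda\leq1/h\) and \(r\leq h\), the phase
in Equation~\eqref{eq:spherical} is at most one in absolute value, so
\(\varphi_\lambda(r)\geq\varphi_0(r)\cos1\). Hence \(F_h\geq ch\) on
\([0,1/h]\) for some \(c>0\) and all large \(h\). Since \(S_h(1)\) is Gaussian,
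\[
 b_h^2=\Var S_h(1)\geq c^2h^2\mu_v([0,1/h]).
\]
It remains to choose an absolutely continuous distribution function with
\(\mu_v([0,1/h])\geq\epsilon_h^2/c^2\) for large \(h\). A piecewise linear one
suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Take a unit-rate Poisson design with \(\widehat Z_i=Z_i\), coefficient zero, and
errors \(\varepsilon_i=e_i+X_R(Z_i)\). Here the \(e_i\) are independent standard
normal marks, and \(X_R(z)\) is the integral of an independent white noise over
\(B(z,R)\), scaled to unit variance. Assumption~\ref{ass:data} holds with a
constant that does not depend on \(R\). In \(\R^d\),
\(\E\{X_R(z)-X_R(o)\}^2\to0\) locally uniformly as \(R\to\infty\). Choose
\(R=R_h\) so large that
\[
 \E\sum_{i:|Z_i|\leq h}\{X_R(Z_i)-X_R(o)\}^2\to0.
\]
Given the design and \(X_R\), the responses are Gaussian with identity
covariance. The observed data are therefore within total variation \(o(1)\) of
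the mixture in which \(\beta\sim N(0,1)\) and \(Y_i=\beta+e_i\).

Under this mixture, a uniformly valid interval contains zero with probability at
least \(1-\alpha-o(1)\). By Fatou's lemma it also contains \(\beta\) with
probability at least \(1-\alpha-o(1)\). Its length is then at least \(|\beta|\)
with probability at least \(1-2\alpha-o(1)\). If the length tended to zero in
probability for every fixed \(\beta\), that probability would tend to zero by
dominated convergence, a contradiction.
\end{proof}

\end{document}
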